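# MEASUREMENT AS TRAINING WITHOUT ALIGNMENT: SAMPLING TRAINED NETWORKS WITH POLYLOGARITHMICALLY MANY QUANTUM LOSS QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Measurement as training (MaT) replaces backpropagation by a quantum sampler for a parameter prior conditioned on training loss at most $\varepsilon$. It uses $O(p^{-1/2})$ loss queries, where $p$ is the prior mass of that event, and its constant-mass theorems assume a prior already centered near a solution. We remove this assumption for Gaussian priors on networks with a linear output layer and squared loss. Our algorithm samples all layers from the conditioned prior, to high accuracy and with an exact loss certificate, using
$$\min\{n,\kappa\}\,\ell^{O(1)}\exp\big(O(G^2+G\sqrt\ell)\big)$$
comparisons of the loss with an adjustable threshold. Here $n$ counts the training residuals, $\kappa$ is the condition number of the features, $G$ is their normalized Lipschitz constant, and $\ell$ is logarithmic in all parameters. For sufficiently wide deep linear, ReLU, and multi-head softmax attention networks with full-rank features at random initialization, the exponential factor is constant. With well-conditioned features the cost is then polylogarithmic, even when $p$ is exponentially small and the good set is nonconvex. We show that the factor $\min\{n,\kappa\}$, the exponent $G^2$, and the adjustable threshold are each necessary, and that classical algorithms need $\Omega(n)$ loss evaluations.

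## 1 INTRODUCTION

Neural networks are usually trained by a long sequence of backpropagation (BP) steps. This procedure gives little control over the distribution of the final parameters. An alternative is to draw the parameters from the initialization distribution conditioned on fitting the data. Such samples can provably generalize (Buzaglo et al., 2024), but obtaining them by trial and error is prohibitively slow.

Quantum computing can accelerate this search. Anonymous (2026) proposed *measurement as training* (MaT), which applies amplitude amplification (Brassard et al., 2002) to a coherent prior. MaT returns a certified sample after $O(p^{-1/2})$ queries, where $p$ is the prior mass of the $\varepsilon$-good set. The main theorem of that paper gives $p\ge1/4$ for aligned priors on a linear layer, with extensions to deep linear and ReLU models.

However, three limitations remain. *First*, an aligned prior is centered at a good parameter, so the training problem must already have been solved. *Second*, at random initialization $p$ is exponentially small in the sample size, and so amplification takes exponentially many queries. *Third*, the advantage is measured against rejection sampling only, and it vanishes when $p$ is constant.

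We address these limitations with *tilted MaT*. Its principle is that the smallness of $p$ can be absorbed by the last layer, in which the loss is quadratic. Fourier measurements give access to this quadratic, and rejection steps then correct the joint law of all layers. **The cost depends on how much the good mass varies with the hidden weights, rather than on how small it is.**

Our contributions are as follows:

• **Method:** We give a BP-free sampler that needs no known solution and uses polynomially many gates per query.

• **Theorems:** We replace $p^{-1/2}$ by a bound that can be polylogarithmic for nonconvex networks (Theorem 1). We apply it to a linear layer, deep linear and ReLU networks, softmax attention, and compositions (Theorems 2–5).

• **Scope:** We prove lower bounds for both main factors, an exponential separation from all classical loss-query algorithms, and the optimality of $p^{-1/2}$ when the threshold is fixed (Theorem 6).

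## 2 PRELIMINARIES

Section 2.1 describes the networks, Section 2.2 the target law, and Section 2.3 the oracles.

### 2.1 NOTATION AND NETWORKS WITH A LINEAR HEAD

We call the final linear layer the *head* and the rest of the network the *body*. They have independent Gaussian priors with arbitrary means and nondegenerate covariances. After an affine change of variables in each block, the prior is the standard Gaussian $\gamma$, and we use the same letter for its density. Stacking the $n$ scalar training residuals gives
$$\mathcal L(w)=\|H(u)v-y(u)\|^2,\qquad w=(u,v)\in\mathbb R^k\times\mathbb R^d,\qquad D=k+d.$$
Here $H(u)\in\mathbb R^{n\times d}$ is the feature matrix and $n\le d$. The vector $y(u)$ contains the targets, skip connections, and the contribution of the head's prior mean. Unmarked matrix norms are operator norms.

The algorithm is given bounds $\kappa\ge4$, $\rho\ge1$, $\Lambda\ge0$, a mesh $\delta\le1$, and an accuracy $\eta\le1/2$. For a large absolute constant $C_0$, put
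$$\Pi=\frac{D\kappa\rho(\varepsilon+\varepsilon^{-1})}{\delta\eta},\qquad \ell=C_0\log\Pi,\qquad \nu=n+\rho^2+\ell,\qquad G=\kappa^2\nu\Lambda .$$

**Assumption 1 (Regular Features).** *After rescaling the loss and $\varepsilon$ by a known constant, the following hold.*

*(i) With probability at least $3/4$ over $u\sim\gamma$, the $n$ singular values of $H(u)$ lie in $[2/\kappa,1/2]$ and $\|y(u)\|\le\rho/(2\kappa)$.*

*(ii) There is a Borel set $\mathcal V$ with $\gamma(\mathcal V^c)\le e^{-2\nu\ell}$ such that, for all $u,u'$ within distance $1$ of $\mathcal V$,*
$$\|H(u)-H(u')\|+\|y(u)-y(u')\|\le\Lambda\|u-u'\|,\qquad \Lambda\le\frac1{\kappa^2\ell\sqrt\nu}.$$

No differentiability is required, and the prior center may have large loss.

### 2.2 THE GRID AND THE CONDITIONED PRIOR

**Definition 1 (Conditioned Prior).** *Throughout, $\delta\le\min\{1,\sqrt\varepsilon\}/(D\nu^3)$. The discrete prior gives $w\in\delta\mathbb Z^D$ probability proportional to $\gamma(w)$. We write $p$ for its mass on $\{\mathcal L\le\varepsilon\}$ and $\pi_\varepsilon$ for its conditional law on that set.*

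### 2.3 THE TWO ORACLES

**Definition 2 (Threshold Oracles).** *On fixed-point registers, the adjustable-threshold oracle is*
$$O_{\mathcal L}|w,t,b\rangle=|w,t,b\oplus\mathbf 1[\mathcal L(w)\le t]\rangle .$$
*The fixed-threshold oracle $U_{\mathcal L}$ is its restriction to $t=\varepsilon$. Queries may use more bits than the output grid.*

MaT uses $U_{\mathcal L}$. A circuit that evaluates the loss and compares it with $\varepsilon$ implements $O_{\mathcal L}$ once that constant is stored in a register.

## 3 TILTED MAT: THEORETICAL ANALYSIS

We first state the general guarantee and then specialize it to increasingly complex architectures. Complete proofs are in Appendices A–F.

### 3.1 THE ALGORITHM AND ITS GENERAL GUARANTEES

Let $\varepsilon_\pm=(1\pm\frac1{100\nu})\varepsilon$. For $\beta>0$, put $Q=\frac\beta2(\mathcal L-\varepsilon_-)$ and $Q_+=\max\{Q,0\}$. At a fixed body $u$, write $A=H^\top H$. The *tilted head* $\gamma(v)e^{-Q(u,v)}/Z(u)$ is Gaussian, with covariance $\Sigma=(I+\beta A)^{-1}$ and mean $\mu=\beta\Sigma H^\top y$. Its normalizer satisfies
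$$-\log Z=\psi+\chi,\qquad \psi(u)=\tfrac12\log\det(I+\beta A),\qquad \chi(u)=\tfrac12\|\mu\|^2+Q(u,\mu).$$
Finally, define
$$q_u(z)=Q(u,\mu+\Sigma^{1/2}z),\qquad J_u(z)=1+\sqrt{\pi/8}\,\|\nabla q_u(z)\|.$$

**Definition 3 (Tilted MaT).** *Take $\omega$ from Appendix A, and calibrate $\beta$ and $a$ by Lemma 3. Repeat the following trial until it returns a point or the budget of Proposition 1 is exhausted.*

1. ***Body.*** *Draw independent $u,u'\sim\gamma$. Continue with probability $\min\{1,e^{\chi(u')-\chi(u)-\omega}\}$, and only if the determinant coin of Lemma 5 accepts.*
2. ***Head.*** *Draw $z$ by the circle procedure of Lemma 6, which may reject. Continue with probability $\min\{1,a/J_u(z)\}$, and set $w=(u,\mu+\Sigma^{1/2}z)$.*
3. ***Certificate.*** *Let $[w]$ be the nearest grid point. Continue with probability $\min\{1,e^{2Q_+(w)}\gamma([w])/(3\gamma(w))\}$. Return $[w]$ if the oracle confirms $\mathcal L([w])\le\varepsilon$.*

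**Theorem 1 (Guarantees without Alignment).** *Under Assumption 1, tilted MaT returns a parameter with probability at least $1-\eta$, and the following hold.*

• ***Query Bound.*** *Every run makes at most*
$$T_Q=\min\{n,\kappa\}\,\ell^{O(1)}\exp\big(O(G^2+G\sqrt\ell)\big)$$
*calls to $O_{\mathcal L}$ and uses $T_Q\operatorname{poly}(D,\ell)$ other gates, including state preparation. If $G\le\ell^{-1/2}$, then $T_Q=\min\{n,\kappa\}\ell^{O(1)}$.*

• ***Certificate.*** *Every returned parameter has full-batch loss at most $\varepsilon$.*

• ***Output Law.*** *Given success, the joint law of body and head is within total variation $\eta$ of $\pi_\varepsilon$.*

*Proof sketch.* First, the logarithm of the head's good mass is $O(G)$-Lipschitz in $u$, so it concentrates. Second, Step 1 reweights the body by $Z(u)$ without computing a determinant. It uses one central difference at a time along a very fine path from $u'$ to $u$. Third, Step 2 lands near the loss threshold by intersecting a random circle with a level set. This avoids the factor of up to $\sqrt\nu$ that direct rejection would lose. Quantum gradient estimation supplies the linear algebra. □

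For comparison, **every** instance of Assumption 1 has
$$p=O\big((3\kappa^2\varepsilon/n)^{n/2}\big)\tag{1}$$
(Appendix B). Thus, when $\kappa^2\varepsilon=O(1)$, amplitude amplification from the prior takes $n^{\Omega(n)}$ queries.

### 3.2 FROM A SINGLE LINEAR LAYER TO DEEP ARCHITECTURES

#### 3.2.1 A Single Linear Layer

Here $k=0$ and $G=0$. The matrix $H$ is the design matrix in the whitened coordinates, and we may take $\kappa=4\sigma_{\max}(H)/\sigma_{\min}(H)$.

**Theorem 2 (A Single Linear Layer).** *Let $H$ have full row rank. The certificate and output law of Theorem 1 are attained with $\min\{n,\kappa\}\ell^{O(1)}$ queries in both of the following settings.*

• ***Any Center and Any Width.*** *The prior is any Gaussian, and the oracle is $O_{\mathcal L}$.*

• ***Fixed Threshold.*** *The prior is any Gaussian whose center has loss at most $\varepsilon/4$, and the oracle is $U_{\mathcal L}$.*

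The center condition follows from the alignment hypothesis of Anonymous (2026, Theorem 2). Our second item drops the accompanying width restriction. It includes the broad isotropic priors whose mass that paper shows to be super-polynomially small.

#### 3.2.2 Deep Linear and ReLU Networks

In the next two theorems, we suppose that Assumption 1(i) holds after dividing the residuals by $s>0$. For an architecture constant $\Gamma$, put $m_*=(\Gamma\kappa^2\nu/s)^2$.

**The Network.** Let $H_0=X$ and $H_j=m_j^{-1/2}\phi(H_{j-1}W_j)$ for $1\le j\le L$, with output $H_LV$. All weights have independent standard Gaussian priors. The activation is $1$-Lipschitz with $\phi(0)=0$. The hidden widths lie in $[m,4m]$ in any order, and the input dimension is at most $4m$.

**Theorem 3 (Deep Linear and ReLU Networks).** *Let $\Gamma=L6^{L-1}\|X\|_F$. If $L=1$ or $\phi$ is the identity, $\|X\|$ may replace $\|X\|_F$. Suppose $m\ge6\nu\ell$.*

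• ***Moderate Width.*** *If $m\ge m_*\ell^2/\nu$, Theorem 1 holds with $G^2=m_*/m$.*

• ***Large Width.*** *If $m\ge m_*\ell$, it holds with $T_Q=\min\{n,\kappa\}\ell^{O(1)}$.*

For example, take one hidden tanh layer, orthonormal inputs, and bounded scalar labels. Then $\sqrt m H$ has independent, identically distributed, centered, bounded entries. For $m\ge Cn$ we may therefore take $\kappa=O(1)$ and $s=\Theta(1)$ (Vershynin, 2018, Theorem 4.6.1). Let $D,1/\varepsilon,1/\delta,1/\eta$ be polynomial in $n$. Then $m_*=O(n^2)$, and at width $m\ge Cn^2\log n$ the query count falls from $n^{\Omega(n)}$ to $\operatorname{polylog}(n)$.

#### 3.2.3 Softmax Attention

**The Network.** Each of $N$ samples is a matrix $X_i\in\mathbb R^{T\times d_{\rm in}}$ with $\|X_i\|\le1$. The model is
$$X_i+\frac1{\sqrt m}\sum_{j=1}^m\operatorname{softmax}\!\big(X_iW_{Q,j}W_{K,j}^\top X_i^\top/\sqrt{d_h}\big)X_iW_{V,j}W_{O,j},$$
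read out at any fixed token positions. All weights have independent standard Gaussian priors, and the matrices $W_{O,j}$ form the linear head.

**Theorem 4 (Softmax Attention).** *Both items of Theorem 3 hold for this model with $\Gamma=C\sqrt N(\sqrt T+d_{\rm in}d_h+\nu\ell)$, where $C$ is absolute.*

The softmax bound of Anonymous (2026, Theorem 6) is exponential in the number of parameters.

#### 3.2.4 Compositions

A narrow body prior can take the place of large width. This covers any composition of ReLU, attention, and residual blocks followed by a linear head.

**Theorem 5 (Compositions).** *Suppose that, at some body parameter $U_0$, the singular values of $H$ lie in $[4/\kappa,1/4]$ and $\|y\|\le\rho/(4\kappa)$. Suppose also that the Lipschitz inequality of Assumption 1 holds with some constant $\Lambda_0$ on the ball of radius $r_0$ about $U_0$. For the body prior $\mathcal N(U_0,\sigma^2I)$ with*
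$$\sigma\le\frac{\min\{r_0,\ 1/(\Lambda_0\kappa^2\nu)\}}{\sqrt k+3\nu},$$
*Theorem 1 holds with $T_Q=\min\{n,\kappa\}\ell^{O(1)}$.*

No fitted head is supplied, and $\sigma$ depends only logarithmically on $\varepsilon$. The ReLU cell prior of MaT requires a known interpolator and body width $O(\sqrt\varepsilon)$.

## 4 RELATED WORK

The closest work is Anonymous (2026). General samplers for hard constraints require convexity and polynomially many queries. Recent bounds are at least quadratic in the dimension, both classically (Liu et al., 2026) and quantumly (Cornelissen et al., 2026). Gaussian sampling by matrix polynomials is known (Chewi et al., 2023). For wide networks with soft likelihoods, Hron et al. (2022) and Pezzetti et al. (2024) use the Gaussian conditional law of the last layer, working with the explicit feature matrix. Tiwary et al. (2026) also study how width helps posterior sampling. To our knowledge, no earlier sampler for the conditioned prior of a randomly initialized nonlinear network uses subpolynomially many loss queries.

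Several ingredients are borrowed. The gradient measurement is due to Jordan (2005). It was combined with membership oracles by van Apeldoorn et al. (2020) and Chakrabarti et al. (2020), and phase kickback was proposed for training by Verdon et al. (2018). The circle procedure combines the ellipses of Murray et al. (2010) with Crofton-type weighting, as in Mangoubi & Edelman (2015). The determinant coin combines randomized trace estimation (Hutchinson, 1989), the Maurey–Pisier rotation, and the Poisson coin of first-order rejection sampling (Chen et al., 2026). The first item of Theorem 6 adapts the orthogonal-matrix argument of Augustino et al. (2026) to realizable least squares. Childs (2026) independently developed the underlying rank method.

## 5 DISCUSSION: WHAT CANNOT BE IMPROVED?

**Theorem 6 (Lower Bounds).** *Each item holds on a family satisfying Assumption 1, for large $n$ and success probability $2/3$.*

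• ***Conditioning.*** *For large $\kappa$, finding a good parameter of a linear layer requires $\Omega(\min\{n,\kappa\})$ quantum calls to $O_{\mathcal L}$.*

• ***Lipschitz Constant.*** *Let $\kappa=8$, $\rho=1$, and $n\ge\ell$. For every admissible $\Lambda$ with $G$ above an absolute constant, sampling $\pi_\varepsilon$ to accuracy $1/10$ requires $e^{\Omega(G^2)}$ quantum calls to $O_{\mathcal L}$.*

• ***Classical Algorithms.*** *On a linear family with $\kappa=4$, for which Theorem 1 gives $\operatorname{polylog}(n)$ queries, finding a good parameter classically requires $\Omega(n)$ exact loss evaluations.*

• ***Fixed Threshold.*** *On the same family, a quantum algorithm using only $U_{\mathcal L}$ needs $\Omega(p^{-1/2})$ calls, and at least $e^{\Omega(n)}$.*

Thus Theorem 1 is optimal up to logarithmic factors when $G\le\ell^{-1/2}$. For $\kappa=8$ and $G\ge\sqrt\ell$, its exponent is optimal up to a constant. We do not prove a lower bound for the product of the two factors.

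The result has limits. The output law is approximate, whereas ideal MaT is exact, and our mesh is polynomially finer. We need a Gaussian prior and a linear head with full-rank features, so the $p^{-1/2}$ bound still applies more broadly. The classical separation concerns loss evaluations. Given gradients from BP, our sampler runs classically.

## 6 CONCLUSION

For networks with regular features and a linear head, certified sampling needs neither a known solution nor a large prior mass. An adjustable threshold reduces the cost from $p^{-1/2}$ to a quantity governed by the conditioning and Lipschitz constant of the features. Cross-entropy losses and rank-deficient nonlinear features remain open.

## A APPENDIX OUTLINE AND CONVENTIONS

Appendices B–D prove Theorem 1, treating the geometry, the ideal sampler, and its implementation in turn. Appendix E proves Theorems 2–5, and Appendix F proves Theorem 6.

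Put
$$r=\ell+C_0G^2,\qquad \omega=C_1(1+G\sqrt r).$$
The absolute constant $C_1$ is chosen first and $C_0$ afterwards. Implied constants in Appendices B–D do not depend on $C_0$. Assumption 1 gives $G\le\sqrt\nu/\ell$, so $r\le2\nu$.

A quantity is *negligible* if it is $e^{-\Omega(r)}$. We have $\log\Pi\le r/C_0$ and $G\sqrt r\le r/\sqrt{C_0}$. Hence, for large $C_0$, a negligible quantity is below $\eta$ and stays negligible when multiplied by $(\Pi\nu r)^{O(1)}e^{O(\omega)}$. The quantity $\Pi^{O(\nu)}e^{-\nu\ell}$ is also negligible.

We use three standard facts (Ledoux, 2001).

- A real Lipschitz function on a subset extends to the whole space with the same constant.
- A $c$-Lipschitz function $f$ of a standard Gaussian satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{c^2t^2/2}$.
- The points farther than $t$ from a set of Gaussian measure at least $1/2$ have measure at most $e^{-t^2/2}$.

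Let $\mathcal V_0$ be the part of $\mathcal V$ where Assumption 1(i) holds, so $\gamma(\mathcal V_0)\ge1/2$. Let $\mathcal U$ consist of the points of $\mathcal V$ within distance $2\sqrt{\nu\ell}$ of $\mathcal V_0$. Then $\gamma(\mathcal U^c)\le e^{-\nu\ell}$. Since $3\Lambda\sqrt{\nu\ell}\le1/(2\kappa)$, every $u$ within distance $1$ of $\mathcal U$ satisfies
$$\kappa^{-2}I\preceq K:=HH^\top\preceq I,\qquad \|y\|\le\rho/\kappa.\tag{2}$$

## B FULL GEOMETRY PROOFS

### B.1 STABILITY OF THE GOOD MASS

Write $\Phi_u(t)=\gamma\{v:\mathcal L(u,v)\le t\}$. The first lemma holds uniformly in $t$, so no negative power of $\varepsilon$ enters the query bound.

**Lemma 1 (Slice Stability).** *For all $t,\beta>0$, the functions $\log\Phi_u(t)$ and $\psi(u)$ are $O(G)$-Lipschitz on $\mathcal U$. Moreover, $\Phi_u(\varepsilon_-)\ge\Pi^{-O(\nu)}$ there.*

*Proof.* Primes denote quantities at $u'$. Put $e_1=\kappa\|H-H'\|\le2\kappa$ and $e_2=\kappa\|y-y'\|\le2\rho$. By (2), $\|H'^\top x\|\le(1+e_1)\|H^\top x\|$ for all $x$. Thus $K'\preceq(1+e_1)^2K$, and symmetrically. Since $\psi=\frac12\log\det(I+\beta K)$, we get $|\psi-\psi'|\le ne_1$.

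With $\zeta=K^{-1/2}(x+y)$,
$$\Phi_u(t)=\int_{\|x\|^2\le t}\det(2\pi K)^{-1/2}e^{-\|\zeta\|^2/2}\,dx.\tag{3}$$
Under the normalized integrand, $\zeta$ is a standard Gaussian restricted to an ellipsoid. Its center $\zeta_0=K^{-1/2}y$ has norm at most $\rho$. The field $(\zeta-\zeta_0)e^{-\|\zeta\|^2/2}$ has nonnegative outward flux, so the divergence theorem gives $\mathbb E\langle\zeta,\zeta-\zeta_0\rangle\le n$. Hence $\mathbb E\|\zeta\|^2\le2n+\rho^2$.

At the same $x$, we have $\|\zeta'\|\le(1+e_1)\|\zeta\|+e_2$. Therefore
$$\tfrac12(\|\zeta'\|^2-\|\zeta\|^2)\le(e_1+e_2)(\|\zeta\|+1)\big((1+\kappa)\|\zeta\|+\rho\big).$$
Jensen's inequality gives
$$\log\Phi_{u'}(t)-\log\Phi_u(t)\ge-ne_1-O(\kappa\nu)(e_1+e_2)\ge-O(G)\|u-u'\|.$$
Exchanging $u$ and $u'$ proves the Lipschitz bound. For the last claim, the ellipsoid contains the ball of radius $\min\{1,\sqrt{\varepsilon_-}\}$ about $\zeta_0$. □

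### B.2 THE TILTED HEAD AND CALIBRATION

Let $Y=q_u(z)+E$, where $z\sim\gamma$ and $E$ is an independent mean-one exponential variable. Write $f_u$ for its density, $\tau_u^2$ for its variance, and $F_u=\Pr[Y\le0]$.

**Lemma 2 (Tilted Loss).** *For $u\in\mathcal U$, the following hold.*

*(a) $1\le\tau_u^2\le\nu$ and $\mathbb EY+\beta\varepsilon_-/2\le\nu$.*

*(b) Except with negligible probability over $z$, $J_u(z)$ is within a factor $O(\sqrt r)$ of $\tau_u$.*

*(c) The logarithms of $Z(u)$, $\tau_u$, $F_u$, and $1-F_u$ are $O(G)$-Lipschitz on $\mathcal U$.*

*(d) $\Phi_u(\varepsilon_-)\ge Z(u)\min\{F_u,1-F_u\}^{3/2}/(6\tau_u)$.*

*Proof.* (a) The mean $\mu$ minimizes $\|v\|^2+\beta\mathcal L(u,v)$. Comparing it with the interpolator $H^+y$ gives $\|\mu\|^2+\beta\mathcal L(u,\mu)\le\rho^2$. Expanding at $\mu$,
$$q_u(z)=q_u(0)+b^\top z+\tfrac12z^\top Bz,\qquad b=-\Sigma^{1/2}\mu,\qquad B=I-\Sigma.$$
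Here $\|b\|\le\rho$, $0\preceq B\preceq I$, and $\operatorname{rank}B=n$. Thus $\tau_u^2=1+\|b\|^2+\frac12\|B\|_F^2$ and $\mathbb EY+\beta\varepsilon_-/2\le\rho^2/2+n/2+1$.

(b) The function $\|\nabla q_u(z)\|=\|b+Bz\|$ is $1$-Lipschitz, and its second moment $\varsigma^2$ satisfies $\tau_u^2\le1+\varsigma^2\le2\tau_u^2$. Except with negligible probability it is within $O(\sqrt r)$ of $\varsigma$. Now use $J_u,\tau_u\ge1$.

(c) Integrating over $v$ gives
$$f_u(s)=e^{-s}\,\Phi_u(\varepsilon_-+2s/\beta)/Z(u).\tag{4}$$
Since $f_u$ integrates to one, Lemma 1 proves the claim for $Z$. It also gives $f_u\le e^{O(G)\|u-u'\|}f_{u'}$ pointwise. The other claims follow by integration, using $\tau_u^2=\min_c\int(s-c)^2f_u(s)\,ds$.

(d) The set $\{(v,t):\mathcal L(u,v)\le t\}$ is convex, and marginals of log-concave functions are log-concave by Prékopa's theorem. So $\Phi_u$ and $f_u$ are log-concave. In particular, $f_u\le f_u(0)$ on one side of $0$. That side has mass at least $\alpha=\min\{F_u,1-F_u\}$. By Chebyshev's inequality, all but $\alpha/2$ of the total mass lies in an interval of length $2\tau_u\sqrt{2/\alpha}$. Hence $f_u(0)\ge\alpha^{3/2}/(6\tau_u)$, and (4) finishes the proof. □

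**Lemma 3 (Calibration).** *From $O(r\log\nu)$ draws of $(u,z)\sim\gamma$, one can compute $\beta\in[1/(2\varepsilon_-),8\nu/\varepsilon_-]$ and $a>0$. Except with negligible probability, $a\le\sqrt\nu$ and there are $\mathcal U_1\subset\mathcal U$ and $Z_0>0$ with the following properties.*

*(a) Both $\gamma(\mathcal U_1^c)$ and $Z_0^{-1}\int_{\mathcal U\setminus\mathcal U_1}Z\,d\gamma$ are negligible.*

*(b) On $\mathcal U_1$, the functions $\psi$ and $\chi$ vary by at most $\omega$, and $|\log(Z/Z_0)|\le\omega$.*

*(c) For $u\in\mathcal U_1$, $\Pr_z[J_u(z)<a]$ is negligible and $a\,\Phi_u(\varepsilon_-)\ge r^{-3}e^{-O(\omega)}Z_0$.*

*Proof.* **Choice of $\beta$.** At the lower endpoint, $F_u\le\Pr[E\le1/4]\le1/4$. At the upper endpoint, Lemma 2(a) and Markov's inequality give $F_u\ge3/4$. By (4), the variable $\varepsilon_-+2Y/\beta$ has density proportional to $\Phi_u(t)e^{-\beta t/2}$. Differentiation gives
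$$|\partial_\beta F_u|=|\operatorname{Cov}(\mathbf 1[Y\le0],Y)|/\beta\le\varepsilon_-\sqrt\nu .$$
Put $F=\int_{\mathcal U}F_u\,d\gamma$. A coin with bias $(1-e^{q_u(z)})_+$ has overall bias $F$ up to a negligible error, so $O(r)$ tosses estimate $F$ within $0.01$. Bisect while keeping $F\le0.48$ at the left endpoint and $F\ge0.52$ at the right. Stop when the midpoint estimate lies in $[0.47,0.53]$. The derivative bound forces a stop within $O(\log\nu)$ steps, and then $F\in[0.46,0.54]$.

**Choice of $\mathcal U_1$.** Extend $\psi$ and the four logarithms of Lemma 2(c) to Lipschitz functions on $\mathbb R^k$. Let $\mathcal U_1$ be the part of $\mathcal U$ where all five are within $\omega/4$ of their means. Let $\log Z_0$ be the mean of the extension of $\log Z$. For large $C_1$, $\gamma(\mathcal U_1^c)$ is negligible. Also $\int_{\mathcal U}Z^2d\gamma\le Z_0^2e^{O(G^2)}\le Z_0^2e^{O(\omega)}$, so Cauchy–Schwarz proves (a). Item (b) follows from $\chi=-\log Z-\psi$.

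**Choice of $a$.** Set $a=e^{-\omega}r^{-2}J_{u_0}(z_0)$ for one fresh draw $(u_0,z_0)$. By Lemma 2(b), except with negligible probability,
$$e^{-2\omega}r^{-3}\tau_u\le a\le O(r^{-3/2})\tau_u\qquad\text{for all }u\in\mathcal U_1.$$
This gives $a\le\sqrt\nu$ and the first part of (c). Since $F\in[0.46,0.54]$, each of $F_u$ and $1-F_u$ exceeds $1/3$ somewhere on $\mathcal U_1$. Both are therefore at least $e^{-O(\omega)}$ throughout $\mathcal U_1$, and Lemma 2(d) gives the second part. □

### B.3 TRANSFER TO THE GRID

Define $\pi_\star(w)=\gamma([w])\mathbf 1[\mathcal L([w])\le\varepsilon]$. If $w$ has density proportional to $\pi_\star$, then $[w]\sim\pi_\varepsilon$. Put $R=6\nu\sqrt D$ and $\mathcal W=\{w:u\in\mathcal U,\ \|w\|\le R\}$.

**Lemma 4 (Rounding).** *Both $\gamma(\mathcal W^c)$ and $\int_{\mathcal W^c}\gamma([w])\,dw$ are at most $3e^{-\nu\ell}$. On $\mathcal W$, for $\beta\le8\nu/\varepsilon_-$,*
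$$\tfrac12\gamma\,\mathbf 1[\mathcal L\le\varepsilon_-]\ \le\ \pi_\star\ \le\ 2\gamma\,\mathbf 1[\mathcal L\le\varepsilon_+]\ \le\ 3\gamma\,e^{-2Q_+}.$$

*Proof.* Rounding moves a point by at most $\delta\sqrt D/2$. For $\|w\|\le R$, it changes $\log\gamma$ by $O(\nu^{-2})$. On $\mathcal W$, it changes $\sqrt{\mathcal L}$ by at most $(R+2)\delta\sqrt D/2=O(\sqrt\varepsilon\,\nu^{-2})$. Since $\nu\ge C_0$, the first two inequalities follow. The third holds because $\mathcal L\le\varepsilon_+$ implies $Q\le0.1$.

For $\|w\|>R$, we have $\|[w]\|\ge\|w\|/2$. So this region contributes at most $2^D\gamma\{\|w\|>R/2\}\le2^De^{-2\nu^2D}\le e^{-\nu\ell}$ to either integral. The rest of $\mathcal W^c$ contributes at most $2\gamma(\mathcal U^c)$. □

The proof also shows $\int\gamma([w])\,dw=\Theta(1)$, so $p=\Theta(\int\pi_\star)$. Bounding the integrand of (3) by $(2\pi)^{-n/2}\kappa^n$ gives $\Phi_u(\varepsilon_+)\le(e\kappa^2\varepsilon_+/n)^{n/2}$. Together with Lemma 4, this proves (1).

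## C FULL SAMPLER PROOFS

### C.1 THE DETERMINANT COIN

The coin accepts with probability close to $e^{\psi(u')-\psi(u)-\omega}$. Its probe vector is drawn at the midpoint of a difference quotient. The resulting symmetry is what lets the proof cover nonsmooth features.

Put $M=\lceil e^r\rceil$, $h=\pi/(4M)$, and $u_t=u'\cos t+u\sin t$. Choose $t$ uniformly from $\{h,3h,\dots,(2M-1)h\}$. With $A=A(u_t)$, draw a centered Gaussian $x$ with covariance $\mathbf 1[A>0](\beta^{-1}I+A)^{-1}$, where $\mathbf 1[A>0]$ projects onto the range of $A$. Set
$$\Delta=\frac M2\big(\|H(u_{t+h})x\|^2-\|H(u_{t-h})x\|^2\big),$$
and let $\bar\Delta$ be $\Delta$ clipped to $[-\omega,\omega]$.

The coin draws $P\sim\operatorname{Poisson}(2\omega)$ and rejects if $P>r$. Otherwise it draws $P$ independent copies of $\bar\Delta$ given $(u,u')$, and accepts with probability $\prod_{i\le P}\frac12(1-\bar\Delta_i/\omega)$.

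**Lemma 5 (Determinant Coin).** *Let $c(u,u')$ be the acceptance probability. For independent $u,u'\sim\gamma$, the expectation of $|c(u,u')-e^{\psi(u')-\psi(u)-\omega}|\,\mathbf 1[u,u'\in\mathcal U_1]$ is negligible.*

*Proof.* Let $\mathcal E$ be the event that $u_{jh}\in\mathcal U$ for all $0\le j\le2M$ and that $\|u\|+\|u'\|\le e^{r/8}$. Each $u_{jh}$ is standard Gaussian. Thus $\Pr[\mathcal E^c]\le(2M+1)e^{-\nu\ell}+2\sqrt k\,e^{-r/8}$, which is negligible.

**Bias.** On $\mathcal E$, put $H=H(u_t)$ and let $S$ be either matrix $H(u_{t\pm h})-H$. Then $\|S\|\le he^{r/8}\le1/(2\kappa)$. Regard $\psi$ as a function of the feature matrix. Taylor's theorem and a direct calculation, respectively, show that both
$$\psi(H+S)-\psi(H)\qquad\text{and}\qquad\tfrac12\mathbb E_x\big(\|(H+S)x\|^2-\|Hx\|^2\big)$$
equal $\operatorname{tr}[(\beta^{-1}I+K)^{-1}SH^\top]+O(n\kappa^4\|S\|^2)$. Averaging over $t$ telescopes, so
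$$\mathbb E[\Delta\mid u,u']=\psi(u)-\psi(u')+O(n\kappa^4e^{-3r/4})\qquad\text{on }\mathcal E.$$

**Clipping.** Now condition instead on $t$, on $u_t\in\mathcal U$, and on $x$. The velocity $\dot u_t$ is an independent standard Gaussian, and $u_{t\pm h}=u_t\cos h\pm\dot u_t\sin h$. The function $\frac12\|H(\cdot)x\|^2$ is $\Lambda\|x\|^2$-Lipschitz on $\mathcal U$. Replace it by a Lipschitz extension, which leaves $\Delta$ unchanged on $\mathcal E$.

The resulting $\Delta$ is an odd, $2\Lambda\|x\|^2$-Lipschitz function of $\dot u_t$. Its mean is therefore zero and its conditional $L^r$ norm is $O(\sqrt r\,\Lambda\|x\|^2)$. The variable $\|x\|^2/\kappa^2$ is dominated by a chi-square variable with $n$ degrees of freedom, whose $L^r$ norm is $O(n+r)=O(\nu)$. For large $C_1$,
$$\|\Delta\mathbf 1_{\mathcal E}\|_{L^r}=O(G\sqrt r)\le\omega/e,\qquad\text{hence}\qquad\mathbb E\big[|\Delta-\bar\Delta|\mathbf 1_{\mathcal E}\big]\le\omega e^{-r}.$$

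**Acceptance.** The cutoff has probability at most $e^{4\omega-r}$. Without it, the Poisson generating function gives $c=\exp(-\omega-\mathbb E[\bar\Delta\mid u,u'])$. The map $s\mapsto e^{-\omega-s}$ is $1$-Lipschitz on $[-\omega,\omega]$, and $|\psi(u)-\psi(u')|\le\omega$ on $\mathcal U_1^2$. The bias and clipping estimates finish the proof. □

### C.2 THE CIRCLE PROCEDURE

Fix $u$ and draw independent $z',z''\sim\gamma$. Put $z_t=z'\cos t+z''\sin t$ and $\varphi(t)=q_u(z_t)$. This is a trigonometric polynomial of degree at most two. Unless constant, it takes each value at most four times on $[0,2\pi)$. Perform one of the following, each with probability $1/2$.

1. Draw $t$ uniformly, and return $z_t$ with probability $e^{-|\varphi(t)|}$.
2. Draw $s$ with density $\frac12e^{-|s|}$ and $i$ uniformly from $\{1,2,3,4\}$. If $\varphi(t)=s$ has an $i$-th solution $t$, return $z_t$.

In all other cases, reject.

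**Lemma 6 (Circle Procedure).** *The returned point has sub-probability density $\frac12\gamma(z)e^{-|q_u(z)|}J_u(z)$.*

*Proof.* Changing variables on each monotone branch of $\varphi$ shows that, given $z',z''$, the selected $t$ has sub-probability density
$$\tfrac12e^{-|\varphi(t)|}\Big(\frac1{2\pi}+\frac{|\varphi'(t)|}8\Big).\tag{5}$$
For each fixed $t$, the vectors $z_t$ and $\dot z_t$ are independent standard Gaussians. Hence $\mathbb E[|\varphi'(t)|\mid z_t]=\sqrt{2/\pi}\,\|\nabla q_u(z_t)\|$. Integrate over $t\in[0,2\pi)$. □

### C.3 THE LAW OF ONE TRIAL

**Proposition 1 (Ideal Sampler).** *After successful calibration, a trial returns a point with probability at least $r^{-3}e^{-O(\omega)}$. Its conditional output law is within negligible total variation of $\pi_\varepsilon$. A budget of $r^4e^{O(\omega)}$ trials therefore fails with negligible probability.*

*Proof.* Write $\approx$ for equality up to a negligible $L^1$ error. Later steps cannot increase such an error. By Lemmas 3(a,b) and 5, the body surviving Step 1 has sub-probability density
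$$\approx c_1\gamma(u)Z(u)\mathbf 1_{\mathcal U_1}(u),\qquad c_1=e^{-2\omega}\int_{\mathcal U_1}Z^{-1}d\gamma=\frac{e^{\pm O(\omega)}}{Z_0}.$$
Given $u$, Step 2 produces $z$ with sub-probability density $\frac12\gamma(z)e^{-|q_u(z)|}\min\{a,J_u(z)\}$. By Lemma 3(c), we may replace the minimum by $a$. The change of variables from $z$ to $v$ turns $\gamma(z)$ into $\gamma(v)e^{-Q}/Z(u)$. The factors $Z(u)$ cancel, and $w$ has sub-probability density
$$\approx c_2\,\gamma(w)e^{-2Q_+(w)}\mathbf 1_{\mathcal U_1}(u),\qquad c_2=ac_1/2.$$
Step 3 turns this into $c_2\min\{\gamma e^{-2Q_+},\pi_\star/3\}\mathbf 1_{\mathcal U_1}$. This is at most $c_2\pi_\star/3$, with equality on $\mathcal W\cap\{u\in\mathcal U_1\}$ by Lemma 4. Since $e^{-2Q_+}\le e^{-Q}$, the missing mass is at most
$$c_2e^{-\nu\ell}+c_2\int_{\mathcal U\setminus\mathcal U_1}Z\,d\gamma .$$
The first term is negligible because $Z(u)\ge\Phi_u(\varepsilon_-)\ge\Pi^{-O(\nu)}$. The second is negligible by Lemma 3(a).

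So the accepted point has sub-probability density $\approx c_2\pi_\star/3$. By Lemmas 4 and 3(c), this function has mass at least
$$\frac{c_2}6\Big(\int_{\mathcal U_1}\Phi_u(\varepsilon_-)\,d\gamma-3e^{-\nu\ell}\Big)\ge r^{-3}e^{-O(\omega)}.$$
The errors remain negligible after division by this mass. □

## D ORACLE IMPLEMENTATION

All linear algebra in the sampler applies one of the following functions to $A$:
$$(1+\beta\lambda)^{-1},\qquad(1+\beta\lambda)^{-1/2},\qquad\mathbf 1[\lambda>0](\beta^{-1}+\lambda)^{-1/2}.$$
For Appendix E we also include $\mathbf 1[\lambda>0]/\lambda$.

**Lemma 7 (Head Access).** *Let $u\in\mathcal U$, $\|u\|+\|v\|\le e^{O(r)}$, and let $f$ be one of these functions. For any constant $C$, one can compute $\mathcal L(u,v)$, $H^\top y$, and $f(A)v$ to error $e^{-Cr}$, with negligible failure probability. This takes $\min\{n,\kappa\}r^{O(1)}$ calls to $O_{\mathcal L}$ and $\operatorname{poly}(D,r)$ gates.*

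*Proof.* By (2), the spectrum of $A$ lies in $\{0\}\cup[\kappa^{-2},1]$, where $f$ is $e^{O(r)}$-Lipschitz. Symmetric matrices with spectra in this set satisfy $\|f(A)-f(A')\|_F\le\operatorname{Lip}(f)\|A-A'\|_F$. We may therefore round $u$ and $v$ to $O(r)$ bits per coordinate.

**Values and products.** Reversible bisection on the threshold computes the loss with $O(r)$ calls. We then use Jordan's method with the exact identity
$$\mathcal L(u,v+x)-\mathcal L(u,v-x)=4\langle Av-H^\top y,x\rangle.$$
Prepare the uniform superposition over $x\in\{0,\dots,2^b-1\}^d$, with $b=O(r)$. Let $B_0=e^{O(r)}$ exceed $4\|Av-H^\top y\|_\infty$. Computing and uncomputing the two losses applies the phase $\exp(2\pi i\langle Av-H^\top y,x\rangle/B_0)$ with negligible error.

The ideal state is a product of $d$ phase-estimation states. Measuring in the Fourier basis gives each coordinate within $B_02^{-b}$ with probability at least $8/\pi^2$. Medians of $O(r)$ repetitions give all coordinates. Taking $v=0$ yields $H^\top y$, and subtraction yields $Av$.

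**The case $\kappa\le n$.** On the spectrum, write $f(\lambda)=f(0)+\lambda f_1(\lambda)$. Here $f_1$ is analytic and bounded by $e^{O(r)}$ on $\operatorname{Re}\lambda\ge1/(2\kappa^2)$. This half-plane contains the Bernstein ellipse of $[\kappa^{-2},1]$ with parameter $1+1/\kappa$. The degree-$j$ Chebyshev truncation of $f_1$ thus has error at most $e^{O(r)}(1+1/\kappa)^{-j}$ (Trefethen, 2013, Theorem 8.2). Degree $O(\kappa r)$ suffices.

Errors in the three-term recurrence are multiplied by Chebyshev polynomials of at most this degree, evaluated on $[-1-O(\kappa^{-2}),1]$. These are bounded by $e^{O(r)}$, so $O(r)$ bits suffice.

**The case $n<\kappa$.** Draw a standard Gaussian matrix $\Xi\in\mathbb R^{d\times n}$ and compute $A\Xi$. A square Gaussian matrix has least singular value below $t/\sqrt n$ with probability $O(t)$ (Edelman, 1988). So $\sigma_{\min}(H\Xi)\ge e^{-O(r)}$ except with negligible probability. The identity $A=A\Xi(\Xi^\top A\Xi)^{-1}\Xi^\top A$ recovers $A$ to the required precision. Diagonalize, set the eigenvalues below $1/(2\kappa^2)$ to zero, and apply $f$. □

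*Proof of Theorem 1.* Run the sampler with Lemma 7 and a fixed budget for every subroutine. The quantity $\Delta$ is obtained from
$$\|H(u)x\|^2=\tfrac12\big(\mathcal L(u,x)+\mathcal L(u,-x)\big)-\mathcal L(u,0),$$
and $\varphi$ is obtained from five equally spaced values. There are $r^{O(1)}e^{O(\omega)}$ subroutine calls, which gives the stated costs. The last oracle call gives the certificate on every run.

It remains to couple this implementation with the ideal sampler. Except with negligible probability, every evaluated body lies in $\mathcal U$, every Gaussian draw has norm at most $e^r$, and every subroutine succeeds. Three kinds of decisions then depend on the precision.

*Coins.* Every coin bias, including those used in calibration, is an $e^{O(r)}$-Lipschitz function of computed quantities. For large $C$, the coupled coins disagree with negligible probability.

*Roots.* The density (5) is $e^{O(r)}$-Lipschitz in the coefficients of $\varphi$, so rounding them changes the law of $t$ negligibly. With rounded coefficients and a rounded level $s$, solving $\varphi(t)=s$ reduces to a quartic and takes $r^{O(1)}$ operations. The critical values and $\varphi(0)$ split the levels into at most six intervals. On each, the $i$-th root is absent or is a monotone function with range in $[0,2\pi]$. Rounding $s$ to precision $\xi$ therefore changes the existence of that root, or moves it by more than $\sqrt\xi$, with probability $O(\sqrt\xi)$.

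*Grid cells.* After Step 2, the sub-probability density of $(u,z)$ is at most $a\gamma(u)\gamma(z)$. Under $\gamma(u)\gamma(z)$, each coordinate of $u$ is standard Gaussian. Given $u\in\mathcal U$, each coordinate of $v$ is Gaussian with variance at least $1/(1+\beta)$. So $w$ lies within $\xi$ of a cell boundary with probability $O(aD\xi(\delta^{-1}+\sqrt{1+\beta}))$.

With $O(r)$ bits, all three events are negligible, even after a union bound over the run. Both samplers then return the same grid point, and Proposition 1 completes the proof. □

## E FULL ARCHITECTURE PROOFS

*Proof of Theorem 2.* The first item is Theorem 1 with $\Lambda=0$. For the second, we simulate loss values using $U_{\mathcal L}$. Fix $v$. The function
$$s\mapsto\frac{\mathcal L(sv)-\varepsilon}{\varepsilon-\mathcal L(0)}$$
equals $-1$ at $0$, and is either constant or a strictly convex quadratic. It therefore factors as $(g_+s-1)(g_-s+1)$ with $g_\pm\ge0$. For $s>0$, a query at $\pm sv$ decides whether $g_\pm\le1/s$. The ball of radius $\sqrt\varepsilon$ about the origin is good, so $g_\pm\le\|v\|/\sqrt\varepsilon$. Reversible bisection finds both numbers to error $e^{-Cr}$ with $O(r)$ calls.

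Setting $s=1$ evaluates $\alpha(\mathcal L(v)-\varepsilon)$, where $\alpha=\varepsilon/(\varepsilon-\mathcal L(0))\in[1,4/3]$ is unknown. The instance $(\sqrt\alpha H,\sqrt\alpha y)$ satisfies (2), and the matrix computations of Lemma 7 use only differences of values. They give the interpolator $A^+H^\top y$, at which the simulated value is $-\alpha\varepsilon$. This determines $\alpha$, and hence $\mathcal L$, to the required precision. The certificate already uses only $U_{\mathcal L}$. □

*Proof of Theorem 3.* Let $\mathcal V=\{\|W_j\|\le5\sqrt m\text{ for all }j\}$. Since $\mathbb E\|W_j\|\le4\sqrt m$, we have $\gamma(\mathcal V^c)\le Le^{-m/2}\le e^{-2\nu\ell}$. Within distance $1$ of $\mathcal V$, we have $\|W_j\|\le6\sqrt m$. Hence $\|H_j\|_F\le6^j\|X\|_F$ and
$$\|H_j-H_j'\|_F\le6\|H_{j-1}-H_{j-1}'\|_F+m^{-1/2}\|H'_{j-1}\|\,\|W_j-W_j'\|_F.$$
Induction gives $\Lambda=\Gamma/(s\sqrt m)$. If $L=1$ or $\phi$ is the identity, use $\|H'_{j-1}\|\le6^{j-1}\|X\|$ instead. Multiple outputs replace $H_L$ by $H_L\otimes I$, which preserves operator norms. Thus $G^2=m_*/m$. The two width conditions say $G\le\sqrt\nu/\ell$ and $G\le\ell^{-1/2}$, respectively. □

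*Proof of Theorem 4.* Let $u_j=(W_{Q,j},W_{K,j},W_{V,j})$ and $R_1=\sqrt{3d_{\rm in}d_h}+3\sqrt{\nu\ell}+1$. The set $\mathcal V=\{\max_j\|u_j\|\le R_1-1\}$ has complement of measure at most $me^{-4\nu\ell}\le e^{-2\nu\ell}$.

On $\|u_j\|\le R_1$, the scores are $2R_1$-Lipschitz in Frobenius norm. Row-wise softmax is $1$-Lipschitz, its output has operator norm at most $\sqrt T$, and $\|X_iW_{V,j}\|\le R_1$. So the features of one attention head on one sample are $(2R_1^2+\sqrt T)$-Lipschitz. Summing squares over samples and attention heads gives $\Lambda\le\sqrt N(2R_1^2+\sqrt T)/(s\sqrt m)$. □

*Proof of Theorem 5.* Take $\mathcal V=\{\|u\|\le\sqrt k+2\nu\}$, whose complement has measure at most $e^{-2\nu^2}$. The map $u\mapsto U_0+\sigma u$ sends its unit neighborhood into the given ball. There $H$ and $y$ move by at most $1/(\kappa^2\nu)\le1/(4\kappa)$, which proves Assumption 1(i). Part (ii) holds with $\Lambda=\sigma\Lambda_0$, and $G\le1/\nu$. □

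## F NEGATIVE RESULTS

We prove the four items of Theorem 6 in order. Two of them use the hybrid argument of Bennett et al. (1997).

**Lemma 8 (Hybrid Bound).** *Suppose a random oracle agrees with a fixed oracle outside a random parameter set $S$, and $\Pr[w\in S]\le q$ for every $w$. A $T$-query algorithm outputs a point of $S$ with probability at most $(2T+1)^2q$.*

*Proof.* Replace the queries by the fixed oracle one at a time. Each replacement changes the state by at most $2\sqrt q$ in root mean square. With the fixed oracle, the root-mean-square output amplitude on $S$ is at most $\sqrt q$. □

### F.1 CONDITIONING

Let $c>0$ be a small constant. Let $j$ be the largest even integer at most $\min\{n,c\kappa/8\}$, and put $\lambda=c/j$. For Haar-random $O\in\mathrm O(j)$, take
$$H=\tfrac14\big((I-(1-\lambda)O)\oplus I_{n-j}\big),\qquad y=\tfrac14e_1,\qquad\varepsilon=\lambda^2/16.$$
Assumption 1 holds with $\rho=\kappa$. Every good point is within distance $1$ of $v^\star=H^{-1}y$. By conjugation invariance, we may treat $e_1$ as a uniformly random unit vector when estimating $\|v^\star\|$.

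If $\det O=-1$, then $O$ fixes a unit vector $\xi$. With probability $0.95$, we have $\|v^\star\|\ge|\langle\xi,e_1\rangle|/\lambda\ge c'\sqrt j/c$, where $c'>0$ is absolute.

If $\det O=1$, the eigenangles in $[0,\pi]$ have one-point intensity at most $j/\pi$ (Meckes, 2019, Section 3.2). With probability $0.99$, none is below $1/(100j)$. Since $|1-(1-\lambda)e^{i\theta}|^2\ge2\theta^2/\pi^2$, the larger angles contribute at most $100\pi j$ to $\|v^\star\|^2$ in expectation. Hence $\|v^\star\|\le C'\sqrt j$ with probability $0.95$, where $C'$ does not depend on $c$.

For small $c$, the norm of a successful algorithm's output therefore predicts $\det O$ with probability above $0.6$. On the other hand, each output probability of a $T$-query algorithm is a finite sum of functions of $(Ov_1,\dots,Ov_{2T})$, with fixed vectors $v_i$ in each term. If $2T<j$, some reflection fixes those vectors. Right multiplication by it exchanges the two components of $\mathrm O(j)$ and preserves the term. So the output is independent of $\det O$, a contradiction. Thus $T\ge j/2$. □

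### F.2 THE LIPSCHITZ CONSTANT

Take $k=d=n$, $y=0$, and $\varepsilon=1/16$. Put $g=n\Lambda=\Theta(G)$. Admissibility gives $g\le\sqrt n/2$. For a uniformly random unit vector $\xi$, let
$$S_\xi=\{u:\langle u,\xi\rangle>g/4,\ \|u\|<3\sqrt n\},\qquad\alpha(u)=\tfrac12-\min\{\tfrac14,\Lambda\operatorname{dist}(u,S_\xi^c)\}.$$
Set $H(u)=\alpha(u)I$, which satisfies Assumption 1.

At thresholds $\varepsilon_\pm$, the good heads form balls of radius $\sqrt{\varepsilon_\pm}/\alpha\le1.01$. The Gaussian density varies by a constant factor on them, and $(\varepsilon_+/\varepsilon_-)^{n/2}\le2$. By Lemma 4, after a common rescaling, the $u$-marginal of $\pi_\star$ is within constant factors of $\gamma(u)(2\alpha(u))^{-n}$, up to negligible mass.

This function has mass at most $1$ outside $S_\xi$. Now consider the points with $\langle u,\xi\rangle\in[g,g+1]$ whose component orthogonal to $\xi$ has norm at most $\sqrt{2n}$. They have Gaussian measure $\Omega(e^{-(g+1)^2/2})$. Their distance from $S_\xi^c$ is at least $3g/4$, so $(2\alpha)^{-n}\ge e^{3g^2/2}$ on them. For large $g$, a sample from $\pi_\varepsilon$ therefore has its body in
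$$S'_\xi=\{u:\langle u,\xi\rangle>g/5,\ \|u\|<4\sqrt n\}$$
with probability at least $0.99$.

For fixed $u$, the spherical cap bound gives $\Pr[u\in S'_\xi]\le e^{-g^2/800}$. Outside $S_\xi'$, the oracle is that of $H=I/2$. Lemma 8 gives $T=e^{\Omega(g^2)}$. □

### F.3 CLASSICAL ALGORITHMS

Let $\mathcal L(v)=\|v-y\|^2$, with $y$ uniform on the sphere of radius $\sqrt{4n/3}$, and let $\varepsilon=n/3$. After dividing the loss by $4$, Assumption 1 holds with $\kappa=4$ and $\rho=O(\sqrt n)$.

It suffices to consider deterministic algorithms. A loss value reveals only $\langle v,y\rangle$, so we may take the $T$ query directions to be orthonormal. By rotation invariance, these inner products are distributed as $T$ coordinates of $y$. Given them, the remaining component $y_\perp$ is uniform on a sphere.

If $T\le n/10$, Markov's inequality gives $\|y_\perp\|^2>\|y\|^2/4=\varepsilon$ with probability at least $13/15$. In that case no output is good for both signs of $y_\perp$. The success probability is at most $2/15+13/30<2/3$. □

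### F.4 A FIXED THRESHOLD

Keep the same family. For $\|v\|=s$, we have $\Pr_y[\mathcal L(v)\le t]=\operatorname{cap}(h)$, where
$$h=\frac{s^2+\|y\|^2-t}{2s\|y\|},\qquad\operatorname{cap}(h)\propto\int_h^1(1-x^2)^{(n-3)/2}dx,$$
and $\operatorname{cap}(h)=0$ for $h\ge1$. At $t=\varepsilon$, every $s$ gives $h\ge\sqrt3/2$. So each point is good with probability at most $q=\operatorname{cap}(\sqrt3/2)\le e^{-3n/8}$. Lemma 8 gives $T=\Omega(q^{-1/2})$.

It remains to show $p=\Omega(q)$. A standard Gaussian satisfies $|\|v\|-\sqrt n|\le2$ with probability at least $1/2$. For such $v$ and $t=\varepsilon_-$, we have $h\le\sqrt3/2+O(1/n)$. Rescaling $1-x$ in the integral gives $\operatorname{cap}(h)\ge(1-O(1/n))^nq=\Omega(q)$. By rotation invariance, $\gamma\{\mathcal L\le\varepsilon_-\}=\Omega(q)$ for every $y$. This set lies in $\mathcal W$, so Lemma 4 gives $p=\Omega(q)$. □
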